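# Searching for the Learning Rate on Noisy Quadratics: From Monotone Search to Grid Search

Claude

*Autonomous unpublished manuscript*

This article asks when a learning-rate sweep may be stopped at the first value that fails to improve the test loss. We answer the question for the expected excess risk of stochastic gradient descent (SGD) on quadratic objectives with additive noise, in any dimension and for any Hessian, noise covariance, and initialization. Unless stated otherwise, SGD is modeled by its standard stochastic differential equation (SDE). The answer depends on the *temperature*, which is the learning rate divided by the batch size.

***Non-cooling* schedules:** If the temperature never decreases, every local minimum of the sweep is within 0.8% of the global minimum, although the curve need not be unimodal. For discrete-time SGD with a constant learning rate and at least five steps, the bound is 1%.

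***Cooling* schedules:** If the temperature decays to zero, local minima can be arbitrarily bad, and an upward search can lose an unbounded factor. A *downward* search loses a factor of at most 1.34 under linear decay and 1.75 under cosine decay, at a constant batch size.

***Cost* of tuning:** Tuning a non-cooling schedule over a range $[1,K]$ takes $O(\log\log K)$ training runs. Under linear decay, every deterministic tuner that sees only final test losses needs $\Omega(\log K)$ runs to get within any fixed factor, even if the losses are exact. Grid search is then optimal up to a constant.

Additional Key Words and Phrases: Hyperparameter tuning, learning rate, batch size, unimodality, query complexity

## 1 INTRODUCTION

Tuning a training procedure is itself an optimization problem:

$$\min_{\alpha>0}\ \mathbb E\,\mathcal R(\theta_T(\alpha)),\tag{1}$$

where $\mathcal R$ is the population risk and $\theta_T(\alpha)$ is the model obtained with base learning rate $\alpha$. Each evaluation costs a training run. Practitioners therefore treat the objective as a single valley and solve (1) by local search. This article determines when that is justified in the noisy quadratic model.

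### 1.1 Motivation

Sun, Yang, Xun, and Zhang [16] propose a tuning pipeline for quasi-hyperbolic momentum (QHM) and asynchronous SGD. Two of their recommendations are:

- Shrink the batch size at least as fast as the learning rate.
- Search the base learning rate *monotonically*: start from the smallest grid value, move up, and stop when the test performance stops improving.

They support both with experiments and a PAC-Bayesian upper bound. The shape of an upper bound does not determine the shape of the risk, so three questions remain.

***Can the search stop too early?*** The risk is a sum over eigendirections, each with its own best learning rate, and such a sum can have several local minima.

***Does the schedule matter?*** Most training uses a fixed batch size and a decaying learning rate, which violates the first recommendation.

***Can any tuner beat a grid?*** If local search fails, a more elaborate tuner might still succeed with few runs.

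### 1.2 Contribution

We find that the two recommendations are linked: in the SDE model, the first makes the second valid. Table 1 lists the consequences of our theorems for common schedules.

**Table 1.** Worst-case ratio of returned to best excess risk in the SDE model. The last three rows use a constant batch size.

| Schedule | Upward search | Downward search | Runs to tune over $[1,K]$ |
|---|---|---|---|
| Temperature never decreases | $\le1.0075$ | $\le1.0078$ | $O(\log\log K)$ |
| Linear decay to zero | $\infty$ | in $[1.21,1.34]$ | $\Theta(\log K)$, deterministic or comparison-based tuners |
| Cosine decay to zero | $\infty$ | in $[1.54,1.75]$ | $\Theta(\log K)$, comparison-based tuners |
| Tenfold drop at half time | $\le12$ | $\infty$ | not determined here |

Our contributions are as follows.

1. We prove that non-cooling schedules have no bad local minima, and find the exact worst case of upward search (Theorem 1). A 1% bound holds in discrete time for constant-step SGD with at least five steps (Theorem 2).
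2. For every schedule in the SDE model, we determine the worst case of upward search up to a logarithm and of downward search up to a factor 1.2 (Theorems 3 and 4). Any schedule that can greatly outperform a constant temperature must have bad traps for upward search.
3. We prove an exponential gap in the number of runs needed to tune non-cooling and linearly decaying schedules from final test losses (Theorem 5).
4. We extend downward search to discrete-time QHM and asynchronous SGD, for small learning rates and a coarse grid (Theorem 6).

All results concern quadratic objectives and expected risk. We report no experiments.

### 1.3 Article Organization

Section 2 gives the model and Section 3 the proof framework. Sections 4 and 5 treat non-cooling and cooling schedules. Section 6 counts training runs, and Section 7 treats momentum and asynchrony. Related work is in Section 8, and deferred proofs are in Appendix A.

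## 2 BACKGROUND

### 2.1 The Noisy Quadratic Model

**Assumption 1 (Quadratic Risk).** *$\mathcal R(\theta)=\mathcal R^*+\frac12\theta^TA\theta$, where $A$ is positive definite with eigenvalues $\lambda_i$.*

**Assumption 2 (Additive Noise).** *From a fixed $\theta_0$, the parameters follow*

$$d\theta_t=-\alpha\eta(t)A\theta_t\,dt+\frac{\alpha\eta(t)}{\sqrt{b(t)}}\,\Sigma^{1/2}dW_t,\qquad 0\le t\le T.\tag{2}$$

This is the model of [10, 16], started from $\theta_0$ and run for a finite time. It describes training on fresh samples, so $\mathcal R$ is the test loss.

A *problem* is a tuple $(A,\Sigma,\theta_0,\mathcal R^*)$ in any finite dimension, with $\Sigma\succeq0$ and $(\Sigma,\theta_0)\neq(0,0)$. A *schedule* consists of a learning-rate shape $\eta$ and a batch size $b$. Both are positive, integrable, and piecewise continuous on $(0,T)$, and the *temperature* $\eta/b$ is bounded. The *risk curve* is

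$$R(\alpha)=\mathbb E\,\mathcal R(\theta_T)-\mathcal R^*.$$

Let $S=\int_0^T\eta$, and let $u(t)=S^{-1}\int_t^T\eta$ be the fraction of the total learning rate that remains at time $t$. Define $h(u(t))=\eta(t)/b(t)$, and $h(u)=0$ for $u>1$. Small $u$ corresponds to the end of training. A schedule is *non-cooling* if $\eta/b$ is nondecreasing in time, that is, if $h$ is nonincreasing.

### 2.2 Monotone Search

Fix a grid $0<\alpha_1<\dots<\alpha_m$. *Upward search* returns the first $\alpha_k$ with $R(\alpha_{k+1})\ge R(\alpha_k)$, or $\alpha_m$ if there is none. *Downward search* does the same from the other end.

The *prices* $U$ and $D$ of a schedule are the suprema of

$$\frac{R(\text{returned point})}{\min_kR(\alpha_k)}$$

over all problems and grids, for upward and downward search respectively.

## 3 LOGICAL FRAMEWORK: HOW TO BOUND THE PRICE OF A SEARCH?

### 3.1 The Family of Risk Curves

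We begin with the standard bias–variance decomposition.

**Lemma 1.** *Let $v(a)=a^2\int_0^1h(u)e^{-au}du$. The risk curves of a schedule are exactly the nonzero functions $R=B+V$ with*

$$B(\alpha)=\sum_ic_ie^{-\alpha x_i},\qquad V(\alpha)=\sum_iw_i\,v(\alpha x_i),\tag{3}$$

*where the sums are finite, $x_i>0$, and $c_i,w_i\ge0$.*

*Proof.* In an eigenbasis of $A$, the Itô isometry gives

$$\mathbb E\,\theta_{T,i}^2=e^{-2\alpha\lambda_iS}\theta_{0,i}^2+\alpha^2\Sigma_{ii}S\int_0^1h(u)e^{-2\alpha\lambda_iSu}du.$$

Take $x_i=2\lambda_iS$, $c_i=\lambda_i\theta_{0,i}^2/2$, and $w_i=\Sigma_{ii}/(8\lambda_iS)$. Diagonal $A$ and $\Sigma$ realize all such values. □

Since $B$ and $v(a)/a^2$ are nonincreasing,

$$\alpha V'(\alpha)\le2V(\alpha),\qquad R(q\alpha)\le q^2R(\alpha)\quad(q\ge1).\tag{4}$$

### 3.2 From Stopping Rules to Derivatives

For $C\ge1$, consider two properties of a curve:

- **Up($C$):** $R(\alpha)\le CR(\alpha')$ whenever $\alpha'\ge\alpha$ and $R'(\alpha)\ge0$.
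- **Down($C$):** $R(\alpha)\le CR(\alpha')$ whenever $\alpha'\le\alpha$ and $R'(\alpha)\le0$.

**Lemma 2.** *Under Up($C$), if $R(\alpha_{k+1})\ge R(\alpha_k)$, then $R(\alpha_k)\le CR(\alpha_j)$ for all $j>k$. Hence upward search is within a factor $C$ of the best grid point. The symmetric statement holds under Down($C$).*

*Proof.* The maximum of $R$ on $[\alpha_k,\alpha_{k+1}]$ is attained at some $\alpha>\alpha_k$. There $R'(\alpha)\ge0$, so $R(\alpha_k)\le R(\alpha)\le CR(\alpha_j)$. The points that the search visits before the returned one have larger risk. □

### 3.3 Roadmap: Reduction to the Variance

Two increasing functions on $[1,\infty)$ appear throughout:

$$\varphi(z)=\frac z{1+\log z},\qquad\psi(z)=z\,e^{1/z-1}.$$

Both equal 1 and have derivative 0 at $z=1$. The next lemma therefore says that a small failure of convexity in $V$ has only a second-order cost.

**Lemma 3.** *Let $z\ge1$. For all $\alpha,\alpha'>0$, with $\Delta=\alpha'-\alpha$,*

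$$B(\alpha')\ge\frac{B(\alpha)}{\varphi(z)}+\frac{\Delta B'(\alpha)}z,\qquad B(\alpha')\ge\frac{B(\alpha)+z\Delta B'(\alpha)}{\psi(z)}.\tag{5}$$

*Consequently:*

1. *If $V(\alpha')\ge V(\alpha)+\Delta V'(\alpha)/z$ whenever $\Delta\ge0$, then Up($\varphi(z)$) holds.*
2. *If $V(\alpha')\ge V(\alpha)+z\Delta V'(\alpha)$ whenever $\Delta\le0$, then Down($\psi(z)$) holds.*

*Proof.* The tangents of $e^{-t}$ at $t=\log z$ and at $t=1/z-1$ give

$$e^{-t}\ge\frac1{\varphi(z)}-\frac tz,\qquad e^{-t}\ge\frac{1-zt}{\psi(z)}.$$

Put $t=\Delta x_i$, multiply by $c_ie^{-\alpha x_i}$, and sum to get (5).

In case 1, adding the bounds on $B$ and $V$ gives $R(\alpha')\ge R(\alpha)/\varphi(z)+\Delta R'(\alpha)/z$. In case 2, we use $V(\alpha')\ge V(\alpha')/\psi(z)$ and get $R(\alpha')\ge[R(\alpha)+z\Delta R'(\alpha)]/\psi(z)$. In both properties $\Delta R'(\alpha)\ge0$. □

## 4 HOW TO TUNE A NON-COOLING SCHEDULE?

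**Theorem 1.** *Under Assumptions 1 and 2, let the schedule be non-cooling and put $z_0=1+e^{-2}$. Then*

$$U\le\varphi(z_0)<1.0075,\qquad D\le\psi(z_0)<1.0078,$$

*and every critical point $\alpha>0$ of a risk curve satisfies $R(\alpha)\le\psi(z_0)\inf R$. If the temperature is constant, then $U=\varphi(z_0)$.*

**Remark 4.1 (Shrinking Batch Sizes).** In [16], each stage multiplies the learning rate by $r$ and the batch size by $r_b\le r$. This is exactly the non-cooling condition. The constants do not depend on the number of stages or on how far the learning rate falls.

*Proof.* For $h=\mathbf 1_{(0,r]}$ we have $v(a)=a(1-e^{-ar})$. Thus $v'(a)=\omega(ar)$, where $\omega(t)=1+(t-1)e^{-t}$. The function $\omega$ increases from 0 to $\omega(2)=z_0$ and then decreases to 1. Hence $\omega(t)\le z_0\,\omega(t')$ for $t\le t'$.

A bounded nonincreasing $h$ is, almost everywhere, a positive mixture of these indicators. Therefore

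$$0\le V'(\alpha)\le z_0V'(\alpha')\qquad(\alpha\le\alpha').\tag{6}$$

Integrating (6) gives both hypotheses of Lemma 3 with $z=z_0$. Together with Lemma 2, this proves the upper bounds.

For equality, take $h=1$ on $(0,1]$, fix $1<s<z_0$, and let $R(\alpha)=ce^{-s\alpha/c}+v(\alpha)$. Then $R'(2)\ge z_0-s>0$ and $R(2)\ge c-2s$. At $\alpha'=(c/s)\log s$,

$$R(\alpha')\le c/s+\alpha'=c/\varphi(s).$$

For large $c$ and small $\epsilon$, upward search on $\{2,2+\epsilon,\alpha'\}$ returns 2. Let $c\to\infty$ and then $s\to z_0$. □

The same phenomenon holds in discrete time, over the whole range of learning rates, including unstable ones.

**Theorem 2.** *Under Assumption 1, run $n\ge5$ steps of $\theta_{t+1}=\theta_t-\alpha(A\theta_t+\xi_t)$, where the $\xi_t$ are martingale differences with a fixed covariance $\Sigma$. Then every critical point $\alpha>0$ of the expected excess risk satisfies $R(\alpha)\le1.01\inf R$. On any grid, both searches are within a factor 1.01 of the best grid point.*

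The proof is in Appendix A.1.

## 5 HOW TO TUNE A COOLING SCHEDULE?

### 5.1 Upward Search Pays for Cooling

The quantity $\bar h(a)=v(a)/a=\int_0^\infty ae^{-au}h(u)du$ averages the temperature over roughly the last fraction $1/a$ of training, as measured by $u$. Define the *cooling ratio*

$$\Gamma=\sup_{a\le a'}\frac{\bar h(a)}{\bar h(a')}\in[1,\infty].$$

**Theorem 3.** *Under Assumptions 1 and 2, every schedule satisfies $\varphi(\Gamma)\le U\le1.2\,\Gamma$. If $h(u)\to0$ as $u\to0$, then $U=\infty$, and a local minimum of $R$ can exceed $\inf R$ by an arbitrary factor, already in dimension two.*

*Proof.* Let $\Delta=\alpha'-\alpha\ge0$. By the definition of $\Gamma$ and (4),

$$V(\alpha')\ge\frac{\alpha'V(\alpha)}{\alpha\Gamma}\ge\frac{V(\alpha)}\Gamma+\frac{\Delta V'(\alpha)}{2\Gamma}.$$

Add the first inequality of (5) with $z=2\Gamma$. If $R'(\alpha)\ge0$, this yields $R(\alpha')\ge B(\alpha)/\varphi(2\Gamma)+V(\alpha)/\Gamma$. Since $\varphi(2\Gamma)\le2\Gamma/(1+\log2)<1.2\,\Gamma$, the upper bound follows.

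For the lower bound, take $a<a'$ with $z=\bar h(a)/\bar h(a')>1$. Put $s=\bar h(a)$, $c=sa'/\log z$, and $R(\alpha)=ce^{-s\alpha/c}+v(\alpha)$. Then

$$R(a)>c-sa+v(a)=c=R(0),\qquad R(a')=\frac{c+sa'}z=\frac c{\varphi(z)}.$$

For small $\epsilon$, upward search on $\{\epsilon,a,a'\}$ returns $\epsilon$. Thus $U\ge\varphi(z)$.

Since $R'(0)=-s<0$, this curve also has a local minimum in $(0,a)$, with value at least $c-sa$. Suppose $h(0+)=0$. Fix $a$ and let $a'\to\infty$, so that $z\to\infty$. For each $\epsilon>0$ we have $\bar h(a')\ge a'e^{-\epsilon a'}\int_0^\epsilon h$. Hence $\log z=o(a')$ and $c\to\infty$. The ratio $(c-sa)/R(a')$ therefore diverges. □

No design of the schedule can keep the benefit of cooling and remove these traps.

**Corollary 5.1.** *Let $G\ge2$. Suppose that, on some problem and at some learning rate, a schedule attains at most $1/G$ times the best excess risk of a constant-temperature schedule with the same number of samples $\int_0^Tb$. Then $U\ge\varphi(3G/4)$.*

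The proof is in Appendix A.2.

### 5.2 Downward Search Tolerates Smooth Cooling

Downward search depends on a different quantity, the *growth exponent*

$$\gamma=\min\Big\{1,\ \inf_{a>0}\frac{av'(a)}{v(a)}\Big\}.$$

**Theorem 4.** *Under Assumptions 1 and 2, if $\gamma>0$, then $\psi(1/\gamma)\le D\le\psi(1.2/\gamma)$. If $\gamma\le0$, then $D=\infty$.*

*Proof.* Suppose $\gamma>0$. We check case 2 of Lemma 3, which is trivial if $V=0$. Otherwise let $\epsilon=\alpha V'(\alpha)/V(\alpha)\in[\gamma,2]$ and $\alpha'=(1-y)\alpha$, where $0\le y<1$. The function $V(\alpha)/\alpha^2$ is the Laplace transform of a positive measure, so it is log-convex. Thus

$$\frac{V(\alpha')}{V(\alpha)}\ge(1-y)^2e^y\,e^{(1-\epsilon)y}.\tag{7}$$

Since $y(1-y^2)\le0.4$,

$$1\ge(1-y)^2e^y\ge(1-y)^2\big(1+y+\tfrac{y^2}2\big)=1-y-\tfrac12y^2(1-y^2)\ge1-1.2y.$$

If $\epsilon\le1$, the right side of (7) is at least $1-1.2y$. If $\epsilon>1$, it is at least $1-1.2y-(\epsilon-1)y\ge1-1.2\epsilon y$. In both cases it is at least $1-(1.2/\gamma)\epsilon y$. This is the required hypothesis with $z=1.2/\gamma$.

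For the lower bounds we may assume $\gamma<1$. Take $\epsilon$ with $\max\{\gamma,0\}<\epsilon<1$, and $a$ with $av'(a)/v(a)<\epsilon$. Let

$$R(\alpha)=\frac\epsilon{1-\epsilon}\,e^{(1-\epsilon)(1-\alpha)}+\frac{v(a\alpha)}{v(a)}.$$

Then $R'(1)<0$ and $R(1)/R(0)=\psi(1/\epsilon)$. For small $\delta$, downward search on $\{\delta,1-\delta,1\}$ returns 1. Let $\delta\to0$ and then $\epsilon\downarrow\max\{\gamma,0\}$. □

**Corollary 5.2.** *If the batch size is constant and $\eta^{1/p}$ is concave for some $p>0$, then $\gamma\ge1/(p+1)$. Equality holds if also $\eta(t)\sim c\,(T-t)^p$ as $t\to T$, for some $c>0$.*

*Proof.* Write $f=\eta^{1/p}$ as a function of the remaining time $r$, and let $I(r)=\int_0^rf^p$. Where $f'>0$, bounding $f$ by its tangent gives $I\le f^{p+1}/((p+1)f')$. With $s=p/(p+1)$, it follows that

$$\frac d{dr}\log\frac{f^p}{I^s}=\frac{pf'}f-\frac{sf^p}I\le0.$$

The same inequality is immediate where $f'\le0$. So $h(u)u^{-s}$ is nonincreasing, and

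$$a^{s-1}v(a)=\int_0^\infty h(y/a)(y/a)^{-s}\,y^se^{-y}dy$$

is nondecreasing in $a$. This gives $\gamma\ge1-s$. Under the extra condition the integral is bounded in $a$, which rules out a larger $\gamma$. □

**Remark 5.1 (Common Schedules).** The case $p=1$ covers linear decay, triangular schedules, and warmup–stable–decay schedules with linear ramps. For these, $D\le\psi(2.4)<1.34$. The case $p=2$ covers cosine decay to zero, with or without linear warmup, and gives $D\le\psi(3.6)<1.75$. For decay to zero, the corresponding lower bounds are $\psi(2)>1.21$ and $\psi(3)>1.54$.

**Remark 5.2 (Abrupt Drops Reverse the Advice).** Suppose the learning rate drops tenfold at time $T/2$, at a fixed batch size. Up to scale, $v(a)=a(0.1+0.9e^{-a/11}-e^{-a})$. Then $v'(22)<0$, so $D=\infty$. On the other hand $0.1(1-e^{-a})\le\bar h(a)\le1-e^{-a}$, so $\Gamma\le10$ and $U\le12$.

## 6 HOW MANY RUNS DOES TUNING TAKE?

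A *tuner* knows the schedule but not the problem. It adaptively queries learning rates $\alpha\in[1,K]$, and each run reveals the expected test loss $\mathcal R^*+R(\alpha)$. It sees neither $\mathcal R^*$ nor the iterates. A *comparison-based* tuner sees only the ordering of its runs. The output $\hat\alpha\in[1,K]$ is *$C$-optimal* if $R(\hat\alpha)\le C\min_{[1,K]}R$.

By (4), a geometric grid of ratio at most $\sqrt C$ contains a $C$-optimal point. So $O(\log K)$ runs always suffice for fixed $C>1$.

**Theorem 5.** *Under Assumptions 1 and 2, the following hold as $K\to\infty$.*

1. *For a non-cooling schedule, a deterministic comparison-based tuner finds a 1.01-optimal point in $O(\log\log K)$ runs.*
2. *Suppose $h(u)=O(u^\epsilon)$ for some $\epsilon>0$, and fix $C>1$. A randomized comparison-based tuner that is $C$-optimal with probability at least $1/2$ on every problem needs $\Omega(\log K)$ runs.*
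3. *Suppose $\eta(t)=(1-t/T)^p$ with $p>0$, the batch size is constant, and $C>1$. A deterministic tuner that is $C$-optimal on every problem needs $\Omega(\log K)$ runs, even with exact loss values.*

*The constants in the lower bounds depend only on the schedule and $C$.*

**Remark 6.1 (Exact Values).** Risk curves are analytic, so a dip at one scale changes the loss at almost every learning rate. One might hope to detect it by fitting a model to a few exact losses. Part 3 shows that this is impossible in the worst case, even with the correct model class.

*Proof.* *Part 1.* Take a geometric grid from 1 to $K$ with ratio at most 1.001 and $m=O(\log K)$ points. Compare the two middle points and keep the half containing the better one. After $2\lceil\log_2m\rceil$ runs this gives a point that is no worse than its neighbors. By the proof of Theorem 1, Lemma 2, and (4), its risk is within a factor $1.001^2\,\psi(z_0)<1.01$ of the minimum on $[1,K]$.

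*Part 2.* Assume $\epsilon\le1$ and put $s=1-\epsilon/2$. Since $\int_0^1h(u)u^{s-2}du<\infty$, Fubini's theorem shows that $\int_0^\infty v(\alpha x)x^{-1-s}dx$ is a positive multiple of $\alpha^s$. Let $L=\log(3C)$ and

$$F(\alpha)=e^{-L\alpha}+e^{-L}\alpha^s.$$

By Riemann sums and Lemma 1, every dilate of $F$ is a $C^1$ limit of risk curves on compact subsets of $(0,\infty)$.

We have $F(1)=2/(3C)$. For large $J$, we also have $F'>0$ and $F>1$ outside $(1/J,J)$, and $F(J)>F(1/J)$. So for each $X\in[1,K]$ there is a problem with $R(X)<1/C$ whose curve is strictly increasing and exceeds 1 on $[1,K]\setminus(X/J,XJ)$.

The choices $X=1,J^2,J^4,\dots$ give at least $\log K/(2\log J)$ disjoint windows. Feed an $m$-run tuner the comparisons of a strictly increasing function. Its queries and output meet at most $m+1$ windows. Hence some window is met with probability at most $2(m+1)\log J/\log K$. On the corresponding problem, the tuner behaves identically until it meets that window, and it fails if it never does. Thus $m+1\ge\log K/(4\log J)$.

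*Part 3* is proved in Appendix A.3. There a Blaschke product makes the hidden dip vanish exactly at all queried points. □

## 7 HOW TO TUNE QHM AND ASYNCHRONOUS SGD?

We now leave the SDE model. Under Assumption 1, consider

$$\theta_{t+1}=\theta_t-\alpha\sum_{s\le t}W_{ts}(A\theta_s+\xi_s),\qquad0\le t<n,\tag{8}$$

with prescribed weights $W_{ts}\ge0$. This covers QHM [9] and SGD with prescribed delays. The $\xi_s$ are martingale differences that may depend on the iterates. We assume that, for every $\alpha$ on the grid,

$$\Sigma/b_s\preceq\mathbb E\,\xi_s\xi_s^T\preceq\Lambda\Sigma/b_s.$$

Gradient $s$ has total weight $\eta_s=\sum_{t\ge s}W_{ts}$. Put $u_s=\sum_{r>s}\eta_r$. In this section $h=\eta_s/b_s$ on $(u_s,u_{s-1}]$, and $h=0$ beyond $u_{-1}$.

**Theorem 6.** *Use a geometric grid with ratio $q\ge2$ and largest point $\alpha_{\max}$, and let $\bar a=\alpha_{\max}\lambda_{\max}(A)$. Suppose that, for some $0<\delta\le1/4$, $\gamma>0$, and $Q\ge1$:*

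1. *$\bar a\eta_s\le\delta$ and $\sum_{t\ge s}W_{ts}e^{2\bar a(u_s-u_t)}\le(1+\delta)\eta_s$ for all $s$;*
2. *$h(xu)\le Qx^{1-\gamma}h(u)$ for all $x\ge1$ and $u>0$.*

*If $\rho=\Lambda Qe^{12\delta}q^{-\gamma}<1$, then downward search is within a factor $1/(1-\rho)$ of the best grid point.*

**Corollary 7.1.** *With learning rate $\alpha(1-t/n)$ and a constant batch size, conditions 1 and 2 hold in these cases:*

- *asynchronous SGD with constant delay $\tau\ge1$, if $\bar a\le\delta/(4\tau)$, with $(Q,\gamma)=(2,1/2)$;*
- *QHM with fixed $\beta\in[0,1)$ and $\nu\in[0,1]$, if $\bar a\le\delta(1-\beta)/4$, with $(Q,\gamma)=(4,1/3)$.*

The proofs are in Appendices A.4 and A.5. These constants are much cruder than those of Theorem 4. They remain independent of the dimension, the condition number, and $n$.

## 8 RELATED WORK

### 8.1 Hyperparameter Landscapes

Pushak and Hoos [12] found empirically that many hyperparameter landscapes are close to unimodal. Ishikawa et al. [6] measure the local shape of learning-rate curves. Wen et al. [17] derive limiting loss curves in sketched linear regression, and Colomban et al. [4] compute asymptotically optimal base learning rates under power-law conditions. Our bounds hold uniformly over spectra at a finite horizon.

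The closest question we know is that of Stephenson et al. [15]. They show that the cross-validation loss of ridge regression need not be quasiconvex, and give conditions under which it is.

### 8.2 Noisy Quadratics and Schedules

The model and its bias–variance decomposition are standard [10, 18]. So are the role of the ratio of learning rate to batch size [14] and the use of accumulated learning rate as a clock [8]. We claim no novelty for Lemma 1. The statistical benefit of decay for the final iterate is studied in [5].

### 8.3 Tuning Approaches

Starting from a large learning rate and reducing it until training is stable is an established heuristic [2]. Attia and Koren [1] show that polynomial decay makes worst-case convex bounds grow only like a small power of an overestimated learning rate. The exponent $\gamma$ reflects the same effect for the actual risk.

Carmon and Hinder [3] tune SGD by bisection with doubly logarithmic overhead, and Zhao et al. [19] obtain parameter-free guarantees by grid search. These methods compete with worst-case bounds, and the bisection of [3] inspects the iterates, so they do not conflict with Theorem 5.

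Fast search under exact unimodality goes back to Kiefer [7]. Using Blaschke products to hide a function from point evaluations is classical in optimal recovery [11].

## 9 CONCLUSIONS

In the noisy quadratic SDE model, the temperature schedule determines how the learning rate can be tuned. Without cooling, local search is nearly exact and bisection suffices. With linear or cosine decay to zero, upward search can fail by any factor, while downward search loses a small constant. For linear decay, no deterministic tuner based on final losses improves on the order of grid search.

We have not treated non-quadratic losses, the test loss under data reuse, or the sampling error in estimating each run's expected loss. Part 3 of Theorem 5 remains open for randomized tuners.

## A APPENDIX

### A.1 Proof of Theorem 2

Put $m=2n$. Diagonalizing $A$ gives $R=B+V$, with $c_i,w_i\ge0$ and

$$B(\alpha)=\sum_ic_i(1-\alpha\lambda_i)^m,\qquad V(\alpha)=\sum_iw_iv_n(\alpha\lambda_i),\qquad v_n(a)=a^2\sum_{k<n}(1-a)^{2k}.$$

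*Variance.* For $a\in[0,1]$ and $r=1-a$, we have $v_n'(a)=2\omega_n(r)/(1+r)^2$, where

$$\omega_n(r)=1-r^{2n}+nr^{2n-1}(1-r^2),\qquad\omega_n'(r)=nr^{2n-2}(1+r)\big(2n-1-(2n+1)r\big).$$

As $a$ goes from 0 to 1, $\omega_n$ rises from 0 to its maximum and then falls to 1. For $n\ge5$, the maximum is

$$1+\Big(\frac{2n-1}{2n+1}\Big)^{2n}\frac{4n^2+1}{4n^2-1}\le1+\frac{101}{99}e^{-2}<1.14.$$

The factor $2/(1+r)^2$ increases with $a$. For $a\ge1$, $v_n$ is a polynomial in $a-1$ with nonnegative coefficients, so $v_n'$ is nondecreasing there. Thus (6) holds on $(0,\infty)$ with $z=1.14$ in place of $z_0$.

*Bias.* For $\rho>0$, bound the convex function $r\mapsto r^m$ below by its tangent at $\rho(1-\alpha\lambda_i)$, and sum over $i$:

$$B(\alpha')\ge\rho^{m-1}\big[(m-(m-1)\rho)B(\alpha)+\Delta B'(\alpha)\big].$$

Choose first $\rho^{m-1}=1/z$, and then $m-(m-1)\rho=1/z$. This gives (5) with $1/\varphi(z)$ and $1/\psi(z)$ replaced by

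$$\frac{1+(m-1)(1-z^{-1/(m-1)})}z\qquad\text{and}\qquad\frac1z\Big(1+\frac{1-1/z}{m-1}\Big)^{m-1}.$$

Both increase with $m$ and are at most 1. At $m=10$ they exceed $0.9909>1/1.01$. The proofs of Lemmas 3 and 2 now apply unchanged. □

### A.2 Proof of Corollary 5.1

Rescale $\alpha$ so that the two schedules have the same $S$. They then share $x_i,c_i,w_i$, and hence $B$. The number of samples is $S\int_0^1du/h$, so the constant temperature $h_0$ satisfies $1/h_0=\int_0^1du/h$.

At the learning rate in the hypothesis, the variance must be smaller by a factor of at least $G$. Hence there is $a'$ with

$$v(a')\le h_0a'(1-e^{-a'})/G.$$

Cauchy–Schwarz gives $v(a)\ge4h_0(1-e^{-a/2})^2$ for all $a$. Combining the two bounds,

$$G\le\frac{a'}4\coth\frac{a'}4\le1+\frac{a'}4,$$

so $a'\ge4$. Also $\bar h(2)\ge2h_0(1-1/e)^2>3h_0/4$, while $\bar h(a')\le h_0/G$. Therefore $\Gamma\ge3G/4$, and Theorem 3 applies. □

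### A.3 Proof of Theorem 5, Part 3

Up to a constant factor, $h(u)=u^s$ on $(0,1]$, where $s=p/(p+1)$. Call a function a *generalized risk curve* if it has the form (3) with integrals against positive measures in place of the sums.

**Step 1: Realizable variances.** Let $k$ be bounded and $C^1$ on $(0,\infty)$, with $sk(y)-yk'(y)\ge0$. Put $w(x)=x^{-2}(sk(x)-xk'(x))$. We have

$$v(\alpha x)=\alpha^2x^{1-s}\int_0^xy^se^{-\alpha y}dy,\qquad x^{1-s}w(x)=-(x^{-s}k(x))'.$$

Tonelli's theorem therefore gives

$$\int_0^\infty v(\alpha x)w(x)dx=\alpha^2\int_0^\infty e^{-\alpha y}k(y)dy.\tag{9}$$

**Step 2: A curve with one dip.** Let $P$ be the distribution function of the Gamma law with shape $s$ and scale 1. For $L,N>0$, put

$$k_0(y)=e^{-Ly}+(1+L)P(y/N).$$

Since $P(y)y^{-s}$ is a multiple of $\int_0^1t^{s-1}e^{-yt}dt$, it is decreasing. So $sP-yP'\ge0$, and this expression tends to $s$ at infinity. The term $e^{-Ly}$ contributes $(s+Ly)e^{-Ly}>0$. Hence $sk_0-yk_0'\ge\delta_0$ on $(0,\infty)$ for some $\delta_0>0$.

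Add the bias $B(\alpha)=1/(1+L\alpha)=\int_0^\infty e^{-\alpha x}L^{-1}e^{-x/L}dx$ to the variance (9) for $k_0$. The resulting generalized risk curve is $R_0(\alpha)=1+\alpha+\alpha\Psi(\alpha)$, where

$$\Psi(\zeta)=\frac{1+L}{(1+N\zeta)^s}-\frac L{1+L\zeta}-\frac L{\zeta+L}.$$

Choose $L$ and then $N$ so large that

$$R_0(1)=\frac2{1+L}+\frac{1+L}{(1+N)^s}<\frac1{2C}.$$

The function $\Psi$ is analytic off $(-\infty,0]$. It is bounded on the sector $\mathcal S=\{\zeta\ne0:|\arg\zeta|\le3\pi/4\}$, and tends to 0 at both 0 and $\infty$ in $\mathcal S$.

**Step 3: Hiding the dip.** Given points $a_0,\dots,a_m>0$, let $\sigma=\sum_j\min\{a_j,1/a_j\}^{1/2}$ and

$$\Pi(\zeta)=\prod_{a_j\le1}\frac{\sqrt\zeta-\sqrt{a_j}}{\sqrt\zeta+\sqrt{a_j}}\ \prod_{a_j>1}\frac{\sqrt{a_j}-\sqrt\zeta}{\sqrt{a_j}+\sqrt\zeta}.$$

On $\mathcal S$ we have $\operatorname{Re}\sqrt\zeta>0$. So each factor has modulus at most 1, and $|\sqrt\zeta+\sqrt{a_j}|\ge\max\{|\zeta|^{1/2},\sqrt{a_j}\}$. Summing the distances of the factors from 1 gives

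$$|1-\Pi(\zeta)|\le\min\big\{2,\ 2\sigma\max\{|\zeta|^{1/2},|\zeta|^{-1/2}\}\big\}.$$

Put $E=\Psi\cdot(\Pi-1)$. Because $\Psi$ vanishes at 0 and $\infty$, we have $\sup_{\mathcal S}|E|\to0$ as $\sigma\to0$, uniformly in the number and position of the points.

**Step 4: The modified curve is realizable.** Let $\mathcal C_r$ be the upward-oriented contour formed by the rays $\arg\zeta=\pm3\pi/4$, $|\zeta|\ge r$, and the arc of radius $r$ that joins them through the positive axis. Define

$$k_1(y)=\frac1{2\pi i}\int_{\mathcal C_r}e^{\zeta y}\frac{E(\zeta)}\zeta\,d\zeta.$$

This function is real by symmetry and independent of $r$ by Cauchy's theorem. Differentiating under the integral and then taking $r=1/y$ gives

$$|k_1(y)|+|yk_1'(y)|\le C_0\sup_{\mathcal S}|E|,$$

where $C_0$ is an absolute constant. Taking $r<\alpha$, applying Fubini's theorem, and closing the contour to the right gives

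$$\int_0^\infty e^{-\alpha y}k_1(y)dy=\frac1{2\pi i}\int_{\mathcal C_r}\frac{E(\zeta)}{\zeta(\alpha-\zeta)}d\zeta=\frac{E(\alpha)}\alpha.$$

Choose $\sigma_0=\sigma_0(p,C)>0$ such that $\sigma\le\sigma_0$ implies $\sup_{\mathcal S}|E|\le\min\{\delta_0/C_0,1/(2C)\}$. Then $k_0+k_1$ satisfies the conditions of Step 1. Hence

$$R_1(\alpha)=R_0(\alpha)+\alpha E(\alpha)=1+\alpha+\alpha\Psi(\alpha)\Pi(\alpha)$$

is a generalized risk curve, with $R_1(1)<1/C$ and $R_1(a_j)=1+a_j$ for all $j$.

**Step 5: The adversary.** Answer each query $\alpha$ with $K+\alpha$. Let $\alpha_1,\dots,\alpha_m$ be the queries and $\alpha_0$ the output. For $X\in[1,K]$, put $a_j=\alpha_j/X$, so that $\sigma=\sum_je^{-|\log\alpha_j-\log X|/2}$.

The integral of $\sigma$ over $\log X\in[0,\log K]$ is at most $4(m+1)$. If $4(m+1)\le\sigma_0\log K$, then some $X$ has $\sigma\le\sigma_0$. The generalized risk curve $XR_1(\alpha/X)$ equals $X+\alpha_j$ at each $\alpha_j$, and is less than $X/C$ at $X$.

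Richter's theorem [13] states that the integrals of finitely many integrable functions against a positive measure can be matched by a positive measure with finitely many atoms. Apply it to the bias and variance measures, matching the values at $\alpha_0,\dots,\alpha_m$ and $X$. By Lemma 1, this gives a finite-dimensional problem with the same risks at those points.

Set $\mathcal R^*=K-X$. All the answers are then correct, but $R(\alpha_0)>X>CR(X)$. So a $C$-optimal tuner needs $m+1>\frac{\sigma_0}4\log K$. □

### A.4 Proof of Theorem 6

Fix an eigendirection $i$ and put $a=\alpha\lambda_i\le\bar a$. Define, backward in time,

$$z_{n-1}=1,\qquad y_s=\sum_{t\ge s}W_{ts}z_t,\qquad z_{s-1}=z_s-ay_s.$$

Multiplying (8) by $z_t$ and summing by parts gives

$$\theta_{n,i}=z_{-1}\theta_{0,i}-\alpha\sum_sy_s\xi_{s,i}.$$

Let $\kappa=1+4\delta\le2$. We claim that

$$\eta_sz_s\le y_s\le(1+\delta)\eta_sz_s,\qquad e^{-\kappa a\eta_s}\le z_{s-1}/z_s\le e^{-a\eta_s}.$$

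Suppose this holds for all later indices. Then $1\le z_t/z_s\le e^{2a(u_s-u_t)}$ for $t\ge s$, and condition 1 gives the bounds on $y_s$. Hence $z_{s-1}/z_s$ lies between $1-(1+\delta)a\eta_s$ and $1-a\eta_s$. The claim follows from $1-x\ge e^{-x/(1-x)}$ and $(1+\delta)/(1-\delta-\delta^2)\le\kappa$.

In particular $e^{-\kappa au_s}\le z_s\le e^{-au_s}$. Define

$$B(\alpha)=\frac12\sum_i\lambda_i\theta_{0,i}^2e^{-2\alpha\lambda_iu_{-1}},\qquad V(\alpha)=\frac{\alpha^2}2\sum_i\lambda_i\Sigma_{ii}\int_0^\infty h(u)e^{-2\alpha\lambda_iu}du.$$

The noise terms are orthogonal, and $e^{-2au}$ varies by a factor of at most $e^{2\delta}$ on each interval $(u_s,u_{s-1}]$. So the risk $R$ of (8) satisfies

$$B(\kappa\alpha)+\kappa^{-2}V(\kappa\alpha)\le R(\alpha)\le B(\alpha)+\Lambda e^{4\delta}V(\alpha).$$

Condition 2 and a change of variables give $V(\alpha/x)\le Qx^{-\gamma}V(\alpha)$ for $x\ge1$.

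If the search reaches the smallest grid point, that point is the best one. Otherwise it returns $\alpha$ with $R(\alpha)\le R(\alpha/q)$. Using $\kappa^2\le e^{8\delta}$,

$$R(\alpha)\le B(\alpha/q)+\Lambda e^{4\delta}Qq^{-\gamma}V(\kappa\alpha)\le B(\alpha/q)+\rho R(\alpha).$$

Every unvisited grid point has $\alpha'\le\alpha/q^2$, so $\kappa\alpha'\le\alpha/q$. Therefore $R(\alpha')\ge B(\alpha/q)\ge(1-\rho)R(\alpha)$. □

### A.5 Proof of Corollary 7.1

Let $\ell_t=(1-t/n)_+$. In both cases $\eta_s\le1$, so $\bar a\eta_s\le\delta$ and $u_s-u_t\le t-s$. Write $e_1,e_2,\dots$ for the nonzero $\eta_s$, counted from the end. For condition 2 it suffices to consider $u$ in the $k$th interval and $xu$ in the $l$th, with $l>k$. Then

$$x\ge\frac{\sum_{j<l}e_j}{\sum_{j\le k}e_j}.$$

*Delay.* Here $W_{ts}=\ell_t\mathbf 1\{t=s+\tau\}$. Condition 1 follows from $e^{2\bar a\tau}\le e^{\delta/2}\le1+\delta$. Since $e_k=k/n$, we get $x\ge l^2/(4k^2)$, that is, $e_l/e_k\le2\sqrt x$.

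*QHM.* The buffer is $d_t=(1-\beta)\hat g_t+\beta d_{t-1}$, with $d_{-1}=0$, and the update direction is $(1-\nu)\hat g_t+\nu d_t$, where $\hat g_t=A\theta_t+\xi_t$. So $W_{ts}=\ell_t\pi_{t-s}$, where $\pi_0=1-\nu\beta$ and $\pi_j=\nu(1-\beta)\beta^j$ for $j\ge1$. The sequence $\pi$ is nonincreasing and sums to 1.

Since $\ell$ is nonincreasing, Chebyshev's sum inequality gives

$$\sum_j\pi_j\ell_{s+j}e^{2\bar aj}\le\eta_s\sum_j\pi_je^{2\bar aj}\le\frac{(1-\beta)\eta_s}{1-\beta e^{2\bar a}}\le\frac{\eta_s}{1-0.55\delta}\le(1+\delta)\eta_s.$$

Here we used $e^{2\bar a}-1\le2.2\bar a$ for $\bar a\le1/16$. This proves condition 1.

Next, $e_k=n^{-1}\sum_j\pi_j(k-j)_+$ is nondecreasing. Also $e_k/k^2$ is nonincreasing. Indeed, $\pi$ is a positive mixture of the sequences $\mathbf 1\{j<J\}$, for which the sum equals $k(k+1)/2$ if $k\le J$ and $Jk-J(J-1)/2$ if $k\ge J$.

It follows that $\sum_{j\le k}e_j\le ke_k$, that $\sum_{j<l}e_j\ge e_l\sum_{j<l}j^2/l^2\ge le_l/8$, and that $l/k\ge(e_l/e_k)^{1/2}$. Thus $x\ge(e_l/e_k)^{3/2}/8$, which is $e_l/e_k\le4x^{2/3}$. □
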